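# One Simple Fixed Mode Can Rule Out Decoupled Conditions for Structural Controllability of Networked Relative Coupling Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far decoupled conditions, which examine the subsystem and the topology separately, can be extended for networked relative coupling systems with identical subsystems, directed topologies and differently weighted channels. When the subsystem has no fixed mode, input-reachability is known to decide structural controllability. We show that one simple fixed mode can rule out every finite list of such conditions. We construct a controllable and observable subsystem of order 56, whose output matrix contains one real parameter $t$, such that for every integer polynomial $F$ some acyclic input-reachable network is structurally controllable exactly when $F(t)\neq0$. On networks with at most $N$ vertices, an exact test for this family needs $\Theta(N\log N)$ separate yes/no questions about the subsystem and the topology. A number independent of $N$ suffices once the zero row sum constraints are removed. For one subsystem of order 38, we also give a linear-size reduction from the common base problem for linear matroids with integer representations.

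## 1. Introduction

In many physical and engineered networks, each subsystem responds to the differences between its own outputs and those of its neighbors. Such a network is called a networked relative coupling system (NRCS). Its interaction weights are rarely known, so one asks whether it is controllable for almost all weights. The most useful answers are *decoupled*: they consist of conditions on the subsystem alone and conditions on the topology alone.

Several answers of this form are available. Commault and Kibangou (2020) treat identical single-input-single-output subsystems with independent weights. Zhang et al. (2020) treat undirected relative coupling with vector weights. Zhang et al. (2021, Th. 3) consider directed NRCSs whose channels are weighted differently, and prove that input-reachability is necessary and sufficient if the subsystem has no decentralized fixed mode. When a fixed mode is present, they resort to matroid intersection on the whole network. They remark, without proof, that the subsystem and the topology then appear to be entangled.

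Fixed modes do not by themselves prevent decoupling. For equally weighted channels and a diagonalizable network matrix, Xue and Roy (2021) show that they force a positive fraction of the vertices to be driven. Yet with equal weights the topology acts only through its controllability indices (cf. Trumpf and Trentelman, 2019, and Section 7). On the negative side, Zhang and Zhou (2019) show that structural controllability with high-rank parameters is as hard as symbolic determinant identity testing. Their reduction writes the instance into system matrices of growing size, so it does not apply to a network of copies of one subsystem.

In this paper we prove the entanglement suggested by Zhang et al. (2021) and determine its worst-case order. Our subsystems are controllable and observable and have just one fixed mode, which is simple. The results are as follows.

1. For an explicit family with $d$ parameters, the parameter sets on which a topology can fail are exactly the real zero sets of integer polynomials (Section 4).
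2. For $d=1$, a decoupled test on at most $N$ vertices needs $\Omega(N\log N)$ questions. For controllable subsystems of any fixed dimensions with nonzero output rows, $O(N\log N)$ questions suffice (Section 5).
3. For one subsystem without parameters, the topology alone can encode the full generic rank problem for any integer matrix with rank-one indeterminates, in linear size (Section 6).

The lower bound disappears if the channels are equally weighted or the zero row sum constraints are dropped (Section 7). We know of no earlier lower bound on decoupled conditions for this model.

Encoding arithmetic by points and lines goes back to von Staudt and underlies the universality theorem of Mnëv (1988). We use its linear version, direction networks (Whiteley, 1996). Section 6 is in the spirit of Kyng and Zhang (2017), who reduce general linear equations to generalized Laplacian systems. The new step is to make *identical* subsystems, joined by *unlabelled* edges with *generic* weights, impose different exact constraints in different places.

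*Notations:* $\sigma(M)$ is the spectrum of $M$, $\otimes$ is the Kronecker product, and $\mathbf e_i$ is the $i$th unit vector. We write $j\to i$ for an edge from $j$ to $i$. Row vectors are identified with linear forms, and "independent" applied to forms means linearly independent.

## 2. Problem formulation

### 2.1. Motivating example

Let each subsystem consist of an integrator and an oscillator:
$$\dot\xi_i=v_{i1},\qquad \dot\omega_i=w_i,\qquad \dot w_i=-\omega_i+v_{i2}.$$
Suppose that the first channel transmits differences of $w$ and the second transmits differences of $\xi$. The subsystem is controllable and observable. However, at a vertex $i$ without external input,
$$\xi_i-\sum_{j\to i}l^{[1]}_{ij}(\omega_j-\omega_i)$$
is conserved, whatever the weights $l^{[1]}_{ij}$. Input-reachability is therefore not sufficient.

The correct condition is still a simple one: every vertex must be driven. One might hope that the subsystems of given dimensions always fall into finitely many types, each with its own condition on the topology.

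### 2.2. Problem statement

A *subsystem* is a real triple $\Sigma=(A,B,C)$, where $A$ is $n\times n$, $B$ has columns $b_1,\dots,b_r$, and $C$ has rows $c_1,\dots,c_r$. Throughout, $(A,B)$ is controllable and every $c_k$ is nonzero.

A *topology* $\mathcal T$ is a digraph on $\{1,\dots,N\}$ without self-loops, together with a set of *driving vertices*. The other vertices are *followers*. The topology is *input-reachable* if every follower can be reached from a driving vertex.

Following Zhang et al. (2021), the NRCS is
$$\dot x_i=Ax_i+Bv_i,\qquad v_{ik}=\sum_{j\to i}l^{[k]}_{ij}\,c_k(x_j-x_i)+\delta_iu_{ik},\quad k=1,\dots,r. \tag{1}$$
Here $\delta_i=1$ at driving vertices and $\delta_i=0$ at followers. The lumped matrices are
$$A_{\rm sys}=I_N\otimes A-\sum_{k=1}^rL_k\otimes b_kc_k,\qquad B_{\rm sys}=\Delta\otimes B,$$
where $L_k$ is the Laplacian with weights $l^{[k]}_{ij}$, and $\Delta$ has a column $\mathbf e_i$ for each driving vertex $i$. All weights are free parameters. The pair $(\Sigma,\mathcal T)$ is *structurally controllable* if (1) is controllable for some weights, and hence for almost all.

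**Definition 1.** A *decoupled test* is a finite binary decision tree whose leaves state whether $(\Sigma,\mathcal T)$ is structurally controllable. Each inner node asks a yes/no question that depends only on $\Sigma$ or only on $\mathcal T$. The *length* of the test is the depth of the tree.

The questions are arbitrary and need not be computable. The least length is the deterministic communication complexity of Yao (1979). For subsystems without fixed modes, one question suffices.

**Problem 1.** For a class $\mathcal S$ of subsystems, determine the least length $D(\mathcal S,N)$ of a decoupled test that is correct for all $\Sigma\in\mathcal S$ and all topologies with at most $N$ vertices.

## 3. Preliminaries

**Fixed modes:** A number $\lambda$ is a *fixed mode* of $\Sigma$ if $\lambda\in\sigma(A+BKC)$ for every real diagonal $K$ (Wang and Davison, 1973). We call it *simple* if it is an algebraically simple eigenvalue for some such $K$.

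**Rank-one parameterizations:** Consider a pair $(A_0+\sum_ap_a\mathbf g_a\mathbf h_a,\ B_0)$ with columns $\mathbf g_a$, rows $\mathbf h_a$ and free parameters $p_a$. Recursively, call $p_a$ *reachable* if $\mathbf h_a(\lambda I-A_0)^{-1}B_0\not\equiv0$, or if $\mathbf h_a(\lambda I-A_0)^{-1}\mathbf g_{a'}\not\equiv0$ for some reachable $p_{a'}$.

Suppose that all parameters are reachable. Then the pair is structurally controllable if and only if its PBH matrix has full generic row rank at each $\lambda\in\sigma(A_0)$ (Corfmat and Morse, 1976; see Zhang et al., 2021, Lem. 1). The following consequence is due to Zhang et al. (2021).

**Lemma 1.** The pair $(\Sigma,\mathcal T)$ is structurally controllable if and only if $\mathcal T$ is input-reachable and $[\lambda I-A_{\rm sys},B_{\rm sys}]$ has full generic row rank at every fixed mode $\lambda$ of $\Sigma$.

***Proof:*** Necessity is clear. For sufficiency, note that $l^{[k]}_{ij}$ has $\mathbf g=\mathbf e_i\otimes b_k$ and $\mathbf h=(\mathbf e_j-\mathbf e_i)^\intercal\otimes c_k$. Since $(A,B)$ is controllable and $c_k\ne0$, we have $c_k(\lambda I-A)^{-1}B\not\equiv0$. Thus $l^{[k]}_{ij}$ is reachable if $j$ is driving, or if all weights of some edge into $j$ are reachable. By induction on the distance of $j$ from the driving vertices, all weights are reachable.

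If $\lambda\in\sigma(A)$ is not fixed, choose $K$ with $\lambda\notin\sigma(A+BKC)$. Put the weights $-K$ on a spanning forest rooted at the driving vertices, and zero elsewhere. The PBH matrix is then block triangular, with diagonal blocks $[\lambda I-A,B]$ and $\lambda I-A-BKC$. It has full row rank. $\square$

**Zero patterns:** The zero pattern of a list of polynomials at a point records which of them vanish there. A list of $M$ polynomials of degree at most $\delta$ in $v$ variables has at most $\binom{M\delta+v}{v}$ zero patterns (Rónyai et al., 2001).

## 4. NRCSs with one simple fixed mode

Fix $d\ge0$ and $t\in\mathbb R^d$, and put $q=d+3$. The subsystem $\Sigma_d(t)$ consists of the following blocks, which are uncoupled in $A$:

- three integrators $\xi_1,\xi_2,\xi_3$;
- one oscillator $\dot\omega=w$, $\dot w=-\omega$;
- a set $\mathcal L$ of first-order *lags* $\dot y=-\alpha_yy$, where the $\alpha_y$ are $1,\dots,|\mathcal L|$ in some fixed order.

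For each $m\in\{1,2,3\}$, the set $\mathcal L$ contains

- a *long chain* $g^m_1,\dots,g^m_{2q-1}$;
- for each $k\in\{1,\dots,q\}$, a *short chain* $f^{m,k}_1,\dots,f^{m,k}_{k-1}$, empty if $k=1$, and a *gate* $s^{m,k}$.

The subscript of a chain lag is its *level*. Put $g^m_0=f^{m,k}_0=w$, and write $y^-$ for the predecessor of a chain lag $y$. Define $q$ nonzero forms
$$\gamma_1=\xi_1,\quad\gamma_2=\xi_2,\quad\gamma_3=\xi_2-\xi_1,\quad\gamma_{3+j}=\xi_2-t_j\xi_1\quad(j=1,\dots,d).$$

Each state $y\ne\omega$ reads a set $R(y)$ of forms:

| State $y$ | $R(y)$ |
|---|---|
| chain lag | $\{y^-\}$ |
| gate $s^{m,k}$ | $\{\gamma_k,\ f^{m,k}_{k-1},\ g^m_{2q-1-k}\}$ |
| $\xi_1,\ \xi_2,\ \xi_3$ | $\mathcal L\cup\{\xi_1,\xi_2\}$ |
| $w$ | $\{\xi_3\}$ |

There is one channel for each pair $(y,\varphi)$ with $\varphi\in R(y)$. Its column in $B$ is the unit vector of $y$, and its row in $C$ is $\varphi$. Thus $B$ has repeated columns, as in the mass-spring-damper model of Zhang et al. (2021). Only $C$ depends on $t$.

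With $\nu=|\mathcal L|=3\big(2q-1+q(q+1)/2\big)$, the dimensions are $n=\nu+5$ and $r=4\nu+6q+7$. So $(n,r)=(38,157)$ for $d=0$, and $(n,r)=(56,235)$ for $d=1$.

**Lemma 2.** For every $t$, the subsystem $\Sigma_d(t)$ is controllable and observable. Its only fixed mode is $0$, and this mode is simple.

***Proof:*** Every state except $\omega$ is both actuated and measured, and $\omega$ is controlled and observed through $w$. For every diagonal $K$, the $n-1$ rows of $A+BKC$ other than row $w$ vanish in the two columns $\omega$ and $\xi_3$. They are dependent, so $0$ is a fixed mode.

Given a lag $y$, close the loop that runs from $\xi_3$ to $w$, along a chain to $y$, and back to $\xi_3$. A gate is reached through its short chain. Choose the gains on this loop with product $-1$. Feed $\xi_1$ and $\xi_2$ back to themselves with gain $1$, and set all other gains to zero. If $P$ is the set of lags on the loop, the characteristic polynomial is
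$$\lambda(\lambda-1)^2\Big[(\lambda^2+1)\prod_{y'\in P}(\lambda+\alpha_{y'})+1\Big]\prod_{y'\in\mathcal L\setminus P}(\lambda+\alpha_{y'}).$$
It has a simple root at $0$ and no root at $\pm\mathrm i$ or $-\alpha_y$. Since $y$ was arbitrary, no nonzero eigenvalue of $A$ is fixed. $\square$

Call a topology *shallow* if it is input-reachable and acyclic, has in-degrees at most $3$, and has no path with more than $2q$ edges.

**Theorem 1.** Let $d\ge1$ and $Z\subseteq\mathbb R^d$. The following statements are equivalent:

1) For some topology $\mathcal T$, the pair $(\Sigma_d(t),\mathcal T)$ is structurally controllable exactly when $t\notin Z$.

2) The same holds for some shallow topology.

3) $Z$ is the real zero set of a polynomial with integer coefficients.

In particular, any two distinct rational values of $t$ give subsystems $\Sigma_1(t)$ that some topology tells apart. The proof passes through two intermediate problems.

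A *bar system* is a finite set of *points* with a list of *bars*. Each point $p$ carries two variables $\xi_1(p),\xi_2(p)$. Each bar joins two distinct points $p,p'$ and has the form $\gamma(p)-\gamma(p')$. A bar of *color* $k$ uses $\gamma=\gamma_k$. A *free* bar may use any real combination $\gamma$ of $\xi_1$ and $\xi_2$. The system is *independent* if its forms are independent for some choice on the free bars.

**Proposition 1.** For each bar system one can write down a shallow topology $\mathcal T$, not depending on $t$, such that $(\Sigma_d(t),\mathcal T)$ is structurally controllable if and only if the bar system is independent. For fixed $d$, the size of $\mathcal T$ is linear in the number of points and bars.

***Proof:*** See the appendix. $\square$

The color $k$ is encoded by two paths, of lengths $k$ and $2k'$ with $2k'=2q-k$, that start at driving vertices and meet at one follower. At that follower, the first path accounts for the gates with index above $k$, and the second for those with index below $k$. Only the three gates of index $k$ are left to constrain $\xi_1$ and $\xi_2$.

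Next, let $z_1,\dots,z_M$ be variables, with $M\ge1$, and put $z_0=0$. An *elementary form* is
$$z_c-\tau(z_a-z_b),\qquad a,b,c\in\{0,\dots,M\}, \tag{2}$$
where $\tau$ is one of $1,t_1,\dots,t_d$, or an indeterminate used in no other form.

**Lemma 3.** Fix $d$. For every list of $E$ elementary forms there is a shallow topology $\mathcal T$, with $O(M+E)$ vertices, that has the following property for all $t$. The pair $(\Sigma_d(t),\mathcal T)$ is structurally controllable if and only if the forms are independent for some values of the indeterminates.

***Proof:*** Take points $p_0,\dots,p_M$. All bar forms can be expressed in the variables $X_p=\xi_1(p)-\xi_1(p_0)$ and $Y_p=\xi_2(p)-\xi_2(p_0)$. Put $z_a=X_{p_a}$. For each $a\geq1$, join $p_a$ to $p_0$ by a bar of color 2, whose form is $Y_{p_a}$.

For each form (2), add two new points $o,o'$ and five bars:

| Ends | $\gamma$ | Form, modulo all $Y_{p_a}$ |
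|---|---|---|
| $o,\ p_a$ | $\gamma_1$ | $X_o-z_a$ |
| $o,\ p_b$ | $\xi_2-\tau\xi_1$ | $Y_o-\tau(X_o-z_b)$ |
| $o',\ p_c$ | $\gamma_1$ | $X_{o'}-z_c$ |
| $o',\ p_0$ | $\gamma_3$ | $Y_{o'}-X_{o'}$ |
| $o',\ o$ | $\gamma_2$ | $Y_{o'}-Y_o$ |

The second bar is colored if $\tau\in\{1,t_1,\dots,t_d\}$, and free otherwise. Independence survives small perturbations and scaling, so restricting a free bar to the forms $\xi_2-\tau\xi_1$ loses nothing.

The first four bars eliminate $X_o,Y_o,X_{o'},Y_{o'}$, and the fifth then becomes (2). Hence the bar system is independent exactly when the given forms are. Apply Proposition 1. $\square$

***Proof of Theorem 1:*** Clearly 2) implies 1).

To prove that 1) implies 3), regard the maximal minors of the Kalman matrix of (1) as polynomials in the weights. Let $\Phi_{\mathcal T}(A,B,C)$ be the sum of the squares of all their coefficients. This is an integer polynomial of degree at most $4(nN)^2$ in the entries of $(A,B,C)$. It vanishes exactly when $(\Sigma,\mathcal T)$ is not structurally controllable. Substituting $\Sigma_d(t)$ gives 3).

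To prove that 3) implies 2), let $Z$ be the zero set of $F$. Starting from $z_1$, consider *steps* that define a new variable by $z_c=\tau(z_a-z_b)$, with $a,b<c$. Subtraction, negation and multiplication by $t_j$ take one step each, and addition takes two. So some sequence of steps ends with $z_M=F(t)z_1$.

List the form (2) of each step, together with the elementary form $z_M$. The step forms eliminate $z_2,\dots,z_M$ in turn, and the last form becomes $F(t)z_1$. The list is therefore independent exactly when $F(t)\ne0$. Apply Lemma 3. $\square$

Theorem 1 also excludes criteria that compare numerical invariants, such as an index of the subsystem with an expansion ratio of the graph.

**Corollary 1.** No Boolean combination of finitely many comparisons $\theta_j(\Sigma)\le\beta_j(\mathcal T)$, with arbitrary real-valued functions $\theta_j$ and $\beta_j$, decides structural controllability for all $\Sigma_1(t)$ with $t\in\mathbb Z$ and all shallow topologies.

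***Proof:*** Restrict $t$ to $\{1,\dots,\kappa\}$. As $\mathcal T$ varies, one comparison selects at most $\kappa+1$ different subsets. A fixed combination of $J$ comparisons selects at most $(\kappa+1)^J$. By Theorem 1, applied to products of factors $t-z$, all $2^\kappa$ subsets must occur. This is impossible for large $\kappa$. $\square$

Conditions on $\Sigma$ alone or on $\mathcal T$ alone are special cases of such comparisons.

## 5. The length of decoupled tests

This section answers Problem 1 in the worst case, up to constant factors.

**Theorem 2.** The following statements are true:

1) For $\mathcal S=\{\Sigma_1(t):t\in\mathbb R\}$, we have $D(\mathcal S,N)=\Omega(N\log N)$. The bound holds even for tests that are only required to be correct on shallow topologies.

2) For the class $\mathcal S$ of all subsystems with $n$ states and $r$ channels, we have $D(\mathcal S,N)=O(N\log N)$, with a constant depending only on $n$ and $r$.

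***Proof:*** We first prove Statement 1). For odd $\kappa\geq3$, consider the $\kappa^{\kappa-1}$ polynomials
$$F(t)=t^\kappa+2\sum_{i=1}^{\kappa-1}a_it^i+2,\qquad a_i\in\{0,\dots,\kappa-1\}.$$
Each has a real root $t_F$. They are monic and irreducible by Eisenstein's criterion, so no two share a root.

All the multiples $z_1,2z_1,\dots,2\kappa z_1$ can be computed in $O(\kappa)$ steps. Horner's rule then gives $F(t)z_1$ in $O(\kappa)$ further steps. As in the proof of Theorem 1, we obtain a shallow topology $\mathcal T_F$ with at most $c_0\kappa$ vertices, where $c_0$ is an absolute constant. The pair $(\Sigma_1(t_F),\mathcal T_G)$ fails to be structurally controllable exactly when $F=G$.

Suppose that $(\Sigma_1(t_F),\mathcal T_F)$ and $(\Sigma_1(t_G),\mathcal T_G)$ reach the same leaf of a correct test. Each question concerns only one argument, so $(\Sigma_1(t_F),\mathcal T_G)$ reaches that leaf too. This forces $F=G$. The test thus has at least $\kappa^{\kappa-1}$ leaves and length at least $(\kappa-1)\log_2\kappa$. Take $\kappa$ to be the largest odd integer not exceeding $N/c_0$.

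We now prove Statement 2). Call a topology on at most $N$ vertices *sparse* if it has at most $(n^2+1)N$ edges. There are $2^{O(N\log N)}$ sparse topologies.

Suppose that $(\Sigma,\mathcal T)$ is structurally controllable. Keep a spanning forest rooted at the driving vertices. For each of the at most $n$ fixed modes, choose a nonzero maximal minor of the PBH matrix and one of its monomials. Keep the edges, at most $nN$ of them, whose weights occur in that monomial. By Lemma 1, the kept edges form a sparse topology on which $\Sigma$ is structurally controllable. Conversely, adding edges preserves structural controllability.

Hence the answers for all topologies on at most $N$ vertices are determined by the zero pattern at $\Sigma$ of the polynomials $\Phi_{\mathcal T}$ with $\mathcal T$ sparse. These have $n^2+2nr$ variables and degree at most $4(nN)^2$. By Section 3, they have $2^{O(N\log N)}$ zero patterns. Identify the pattern with $O(N\log N)$ questions about $\Sigma$, and finish with one question about $\mathcal T$. $\square$

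**Remark 1.** The lower bound uses algebraic values of $t$. For integer $t$, the polynomials $t-z$ with $0\le z<2^\kappa$ give the bound $\Omega(N)$ in the same way.

## 6. NRCSs with a single prescribed subsystem

One might still hope that each individual subsystem has an easy graph condition. We show that for $\Sigma_0$, whose matrices $B$ and $C$ have entries in $\{0,\pm1\}$, the condition contains the general rank-one problem.

Let $Q(p)=Q_0+\sum_ap_a\mathbf g_a\mathbf h_a$, where $Q_0$, $\mathbf g_a$ and $\mathbf h_a$ have integer entries and are stored in sparse form. Its *size* $\ell$ is the number of rows, columns and indeterminates, plus the total bit length of the nonzero entries.

**Theorem 3.** From $Q(p)$ one can construct, in $O(\ell)$ word operations, a shallow topology $\mathcal T$ with $O(\ell)$ vertices and edges such that $(\Sigma_0,\mathcal T)$ is structurally controllable if and only if $Q(p)$ has full generic row rank.

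***Proof:*** Take a vector $z$ of variables, one for each column of $Q$. By repeated doubling, multiplication by a $b$-bit integer takes $O(b)$ steps with $\tau=1$. Compute each $\mathbf h_az$, and multiply it by $p_a$ in a single step. Then compute the entries of $Q(p)z$. This takes $O(\ell)$ steps and uses each indeterminate once.

List the forms of these steps, together with the variables that hold the entries of $Q(p)z$. The step forms eliminate the new variables and leave the rows of $Q(p)$. Apply Lemma 3, whose construction does a bounded amount of work per variable and per form. $\square$

If $Q_0=0$ and $Q$ is square, the Cauchy–Binet formula shows that full generic rank means that some index set selects a basis both from the $\mathbf g_a$ and from the $\mathbf h_a$. This is the common base problem for linear matroids. In this sense, the use of matroid intersection by Zhang et al. (2021) cannot be avoided.

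The problem remains solvable in polynomial time. However, a linear-time condition for $\Sigma_0$, comparable to input-reachability, would decide the singularity of every sparse integer matrix in linear time.

## 7. Comparison with other coupling fashions

The lower bound in Theorem 2 needs both relative coupling and differently weighted channels. We show this by standard arguments. The first is the mixed matrix argument (Murota, 2009). The second is the reduction to controllability indices (cf. Trumpf and Trentelman, 2019).

**Proposition 2.** Consider all subsystems with $n$ states and $r$ channels.

1) Replace the coupling in (1) by $l^{[k]}_{ii}c_kx_i+\sum_{j\to i}l^{[k]}_{ij}c_kx_j$, with free self-weights $l^{[k]}_{ii}$. Then a decoupled test of length at most $n4^{n+r}+1$ is correct for all $N$.

2) Keep (1), but require $L_1=\dots=L_r=L$. Then length $\lceil\log_2(N+1)\rceil+1$ suffices on at most $N$ vertices.

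***Proof:*** For Statement 1), Lemma 1 remains valid. In its proof, take $\mathbf h=\mathbf e_j^\intercal\otimes c_k$ and put $K$ on the self-weights. Up to zero columns and a column permutation, the PBH matrix is $P-\bar BW\bar C$, where
$$P={\bf diag}\{[\lambda I-A,\delta_iB]\},\qquad\bar B=I_N\otimes B,\qquad\bar C=I_N\otimes[C,0],$$
and the nonzero entries of $W$ are distinct indeterminates. Its minor on a set $S$ of $nN$ columns equals
$$\sum_{|J|=|J'|}\pm\det W_{J,J'}\,\det\begin{bmatrix}P_{\cdot,S}&\bar B_{\cdot,J}\\ \bar C_{J',S}&0\end{bmatrix}. \tag{3}$$
For invertible $P_{\cdot,S}$ this follows from the Schur complement and Cauchy–Binet formulas, and in general it follows by continuity.

Different minors of $W$ share no monomial, so no terms of (3) cancel. Each bordered matrix is, after permutation, a direct sum over the vertices. Whether it is nonsingular therefore depends on $\Sigma$ only through which minors of
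$$\begin{bmatrix}\lambda I-A&B\\C&0\end{bmatrix}$$
vanish. There are at most $4^{n+r}$ minors at each of at most $n$ eigenvalues. Ask about all of them, and then ask one question about $\mathcal T$.

For Statement 2), note that state feedback and changes of basis on $(L,\Delta)$ induce transformations of the same kinds on $(I_N\otimes A-L\otimes BC,\ \Delta\otimes B)$. If $(L,\Delta)$ is uncontrollable, so is the network. Otherwise, the form of Brunovský (1970) splits the network into separately driven cascades, whose lengths are the controllability indices of $(L,\Delta)$.

A shorter cascade is an initial part of a longer one, so only the largest index matters. That index is constant for almost all weights. Ask whether $(L,\Delta)$ is generically controllable and, if so, for this index, which gives $N+1$ possible answers. Then ask one question about $\Sigma$. $\square$

Under relative coupling, different minors of $W$ do share monomials. The resulting cancellations in (3) are what allow a topology to evaluate a polynomial in the subsystem entries.

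## 8. Conclusions

For directed NRCSs with differently weighted channels, the no-fixed-mode hypothesis cannot be relaxed even to one simple fixed mode while keeping a finite decoupled criterion. For an explicit family of order 56, the length of a decoupled test is $\Theta(N\log N)$, the largest order possible in fixed dimensions.

Our subsystems are specially constructed, and their dimensions have not been optimized. The results do not exclude decoupled conditions for narrower classes of subsystems with fixed modes, and they do not address symmetric weights.

## Appendix: Proof of Proposition 1

Write $\varphi(i)$ for a form $\varphi$ evaluated on the state of vertex $i$.

**The rank condition.** By Lemmas 1 and 2, on an input-reachable topology we only need $[A_{\rm sys},B_{\rm sys}]$ to have full generic row rank. We make three reductions.

- The columns of $B_{\rm sys}$ remove all rows at driving vertices, except the rows $\omega$.
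- Row $w$ of a follower $i$ is the only row containing $\omega(i)$, so it can be removed.
- Row $\omega$ of any vertex $i$ is the form $w(i)$. We remove it and set $w(i)=0$.

Structural controllability is thus equivalent to independence, for some weights, of the *rows*
$$\rho(i,y)=-\alpha_y\,y(i)+\sum_{j\to i}\ \sum_{\varphi\in R(y)}l^{[y,\varphi]}_{ij}\big(\varphi(j)-\varphi(i)\big). \tag{4}$$
Here $i$ is a follower, $y\in\mathcal L\cup\{\xi_1,\xi_2,\xi_3\}$, $\alpha_{\xi_m}=0$, and $w=0$ everywhere. Each follower has $\nu+3$ rows. Each vertex has $\nu+2$ variables, namely its lags and $\xi_1,\xi_2$.

**The topology.** A *leaf* of a vertex $j$ is a new follower whose only in-neighbor is $j$. A *link* between $j$ and $j'$ is a new follower whose in-neighbors are exactly $j$ and $j'$. Leaves and links have no outgoing edges.

1. Each point becomes a driving vertex, with one leaf for each lag.
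2. Each free bar becomes a link between its ends.
3. For each bar of color $k$ with ends $p,p'$, add the following:
   - two disjoint directed paths, each starting at a new driving vertex, with $k-1$ and $2q-1-k$ edges, and ending at $j_1$ and $j_2$ respectively;
   - a *junction* $e$, with in-neighbors $j_1$, $j_2$ and $p$;
   - one leaf of $e$ for each gate and for each chain lag of level greater than $k$;
   - two links between $e$ and $p'$.

All vertices not declared driving are followers. The lag attached to a leaf is called its *label*; labels are used only in the proof.

The *depth* of a path vertex is its distance from the start of its path. We regard $e$ as continuing the first path, so it has parent $j_1$ and depth $k$. Note that $j_2$ has depth $2q-1-k\ge k-1$. The topology is shallow and has linear size.

**Sufficiency.** Suppose that the bar system is independent, and fix suitable forms on its free bars.

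The *terms* of a row (4) are its differences $\varphi(j)-\varphi(i)$, together with $y(i)$ if $y$ is a lag. Different rows contain different weights, and independence survives small perturbations and scaling. So, as in Rado (1942), it suffices to select one form from the span of the terms of each row so that the selected forms are independent.

At a leaf $i$ of $j$, or a link $i$ between $j$ and $j'$, select $y(i)$ for each lag $y$. Select $\xi_m(j)-\xi_m(i)$ for row $\xi_m$, $m=1,2$. For row $\xi_3$, select

- $y(j)-y(i)$ at a leaf with label $y$;
- the form of the bar at the link of a free bar;
- $\xi_1(e)-\xi_1(p')$ and $\xi_2(e)-\xi_2(p')$ at the two links of a colored bar.

At a path follower $i$ with parent $j$, including the junction $e$ of a bar of color $k$, select as follows.

| | Row | Selected form |
|---|---|---|
| (a) | chain lag $y$ of level at most the depth of $i$ | $y(i)$ |
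| (b) | gate $y$, if $i\ne e$ | $y(i)$ |
| (c) | chain lag $y$ of level above the depth of $i$ | $y^-(j)-y^-(i)$ |
| (d) | $\xi_m$, $m=1,2,3$ | $g^m_{2q-1}(j)-g^m_{2q-1}(i)$ |
| (e) | $s^{m,k'}$ at $e$, $k'>k$ | $f^{m,k'}_{k'-1}(j_1)-f^{m,k'}_{k'-1}(e)$ |
| (f) | $s^{m,k'}$ at $e$, $k'<k$ | $g^m_{2q-1-k'}(j_2)-g^m_{2q-1-k'}(e)$ |
| (g) | $s^{1,k},\ s^{2,k},\ s^{3,k}$ at $e$ | $\gamma_k(j_1)-\gamma_k(e)$, $\ \gamma_k(j_2)-\gamma_k(e)$, $\ \gamma_k(p)-\gamma_k(e)$ |

Every selected form involves only lags or only $\xi_1,\xi_2$, so the two kinds can be checked separately.

A selected lag form is either $y(j)$, or $y(j)-y(i)$ with $j\to i$. Call $y(j)$ its *pivot*. We claim that all pivots are distinct. This is immediate at points, leaves and links. At a junction, (a) uses the chain lags of level at most $k$, and the leaves use the other lags.

Now let $j$ be any other path vertex, of depth $h$. Through (a) and (b), its own rows use only gates and chain lags of level at most $h$. Through (c)–(f), its unique out-neighbor uses only chain lags of level above $h$. Among these, (c) uses non-final members of chains, (d) uses final members of long chains, and (e) uses final members of short chains. At $j_2$ the out-neighbor uses only (f), and (f) has no pivot elsewhere. This proves the claim.

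Order the variables by a topological order of the vertices. Each lag form then has its pivot as its first variable, so the lag forms are independent.

Consider the forms in $\xi_1,\xi_2$. At a leaf or link $i$, each of $\xi_1(i),\xi_2(i)$ occurs in just one form, which can be discarded. The variables at $j_1$ occur in only one form, as do those at $j_2$, so the first two forms of (g) can be discarded too. A colored bar is left with
$$\gamma_k(p)-\gamma_k(e),\qquad\xi_1(e)-\xi_1(p'),\qquad\xi_2(e)-\xi_2(p').$$
The last two eliminate $\xi_1(e),\xi_2(e)$ and turn the first into $\gamma_k(p)-\gamma_k(p')$. What remains is the list of bar forms, which is independent.

**Necessity.** Fix weights for which the rows (4) are independent. We mark rows as *used* in stages. Let $U$ be the span of the used rows, and call a form *known* if it lies in $U$. The unused rows are independent modulo $U$. This gives a counting rule:

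> If $\mu$ unused rows lie, modulo $U$, in the span of $\mu$ forms, then using those rows makes all $\mu$ forms known.

*Step 1: points.* Let $j$ be a vertex with $\mu$ leaves, and suppose that all its lags other than their labels are known. Modulo $U$, the $\mu(\nu+3)$ rows of the leaves lie in the span of

- the $\nu+2$ forms $y(i)$, $\xi_1(i)-\xi_1(j)$ and $\xi_2(i)-\xi_2(j)$ for each leaf $i$, where $y$ ranges over $\mathcal L$;
- the $\mu$ labelled lags at $j$.

The counts agree, so using these rows makes all lags at $j$ known. Apply this to every point, where $\mu=\nu$.

*Step 2: paths.* Proceed along each path by increasing depth, treating the junction last. Let $i$ have depth $h\ge1$, and let $y$ be a chain lag of level at most $h$, taken in increasing order of level. Then $y^-$ is zero or known at $i$ and at all its in-neighbors. For $i=e$, this uses Step 1 at $p$ and the fact that $j_1$ and $j_2$ have depth at least $k-1$. Thus $\rho(i,y)\equiv-\alpha_yy(i)$ modulo $U$, and using this row makes $y(i)$ known.

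*Step 3: junctions.* The lags at $e$ not covered by Step 2 are exactly the labels of its leaves. The argument of Step 1 makes all lags at $e$ known.

*Step 4: the lags read by $s^{m,k}$.* Let $e$ belong to a bar of color $k$. By Steps 1–3, $f^{m,k}_{k-1}$ is zero or known at $e,p,j_1,j_2$, and $g^m_{2q-1-k}$ is known at $e,p,j_2$.

If $k=q$, then $2q-1-k=k-1$, so $g^m_{2q-1-k}(j_1)$ is known by Step 2. If $k<q$, then $k<2q-k\le2q-1$, so the row $\rho(e,g^m_{2q-k})$ exists and is unused. Modulo $U$ it is a multiple of $g^m_{2q-1-k}(j_1)$, and using it makes that form known.

*Step 5: the bars.* Keep $U$ fixed from now on, and take all congruences modulo $U$. The three rows $\rho(e,s^{m,k})$, $m=1,2,3$, are unused. By Steps 3 and 4, they lie modulo $U$ in the span of the three forms $\gamma_k(j)-\gamma_k(e)$ with $j\in\{j_1,j_2,p\}$. Hence these forms are independent modulo $U$, and a nontrivial combination of the three rows is congruent to $\gamma_k(p)-\gamma_k(e)$.

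Let $i$ be a link between $j$ and $j'$. All lags at $j$ and $j'$ are known. So the $\nu+3$ unused rows of $i$ lie modulo $U$ in the span of

- the $\nu+2$ forms $y(i)$, $\xi_1(i)-\xi_1(j)$ and $\xi_2(i)-\xi_2(j)$;
- the two forms $\xi_1(j)-\xi_1(j')$ and $\xi_2(j)-\xi_2(j')$.

Some nontrivial combination of the rows cancels the first $\nu+2$ forms. It is congruent to $\gamma(j)-\gamma(j')$ for some combination $\gamma$ of $\xi_1,\xi_2$. For a free bar, choose this $\gamma$.

For a colored bar, the forms obtained from its two links are independent modulo $U$. They therefore span $\xi_1(e)-\xi_1(p')$ and $\xi_2(e)-\xi_2(p')$, and hence also $\gamma_k(e)-\gamma_k(p')$. Adding the combination of gate rows found above gives $\gamma_k(p)-\gamma_k(p')$.

Every bar form is now congruent to a nontrivial combination of unused rows, and different bars involve disjoint sets of rows. Since the unused rows are independent modulo $U$, the bar forms are independent. $\square$
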